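\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

{\theoremstyle{remark} \newtheorem{remark}{Remark}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}

\title[Stability in fractional Liquid Democracy]{Stability in fractional Liquid Democracy: A Characterization of the Overflow Rule among Local Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In fractional liquid democracy an agent may keep part of her vote and divide the rest among several proxies. Bersetche showed that the natural voting weight measure for this model can lack Nash equilibria, and restored them by discarding some weight at every delegation. We determine which \emph{local rules} guarantee equilibria without such a penalty. A local rule prescribes how much of a given vote an agent casts, in terms of the fraction she retains and, monotonically, of the amount of that vote which reaches her. All the rest goes to her proxies in the declared proportions. Call a rule \emph{stable} if an equilibrium exists whenever the strategic agents may delegate to anyone, the other agents keep arbitrary fixed delegations, and nobody prefers losing her vote to casting it. We prove that exactly one local rule is stable: an agent who retains the fraction $q$ casts up to $q$ of each vote and passes on the overflow. No concavity, smoothness or continuity in $q$ is assumed. This is also the only local rule under which delegating to a proxy and copying her have the same effect on one's own vote. Its equilibria are PPAD-hard to find. No local rule guarantees equilibria for unrestricted preferences or on all social networks.
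\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Liquid democracy (LD) lets each agent either vote or hand her vote to a proxy, who may hand it on in turn. Agents care about who finally casts their vote, and they revise their delegations when others do. This process may have no resting point. Escoffier, Gilbert and Pass-Lanneau \cite{EGP} showed that three agents suffice for the classic model to have no Nash equilibrium.

Bersetche \cite{B} studied a fractional model, in which an agent retains part of her vote and divides the rest among several proxies. He asked for a voting weight measure that admits equilibria and keeps three features of the classic model:
\begin{itemize}
\item[(P1)] it agrees with classic LD when nobody retains a proper fraction;
\item[(P2)] delegating to agents who retain nothing is equivalent to copying their delegations;
\item[(P3)] an agent casts at least the fraction she retains, and casts nothing if she retains nothing.
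\end{itemize}
His measure $V$ has these properties but can lack equilibria. His penalized measure $V^\eps$ discards a fraction $\eps$ of the weight at every step. It always has equilibria, but it satisfies (P1)--(P3) only approximately, and the error bound for (P2) depends on the profile.

Both measures assume that an agent who retains half of her vote casts half of whatever reaches her. Properties (P1)--(P3) do not require this. They leave open how much she casts when she receives a third of someone's vote, or when a vote comes back to her around a cycle. The design problem behind \cite{B} is therefore to decide which answers to these questions make the system stable. We solve it for all monotone answers that use only her retention and the amount of the vote that reaches her.

\subsection*{Contribution}

A \emph{local rule} specifies the amount $\ph_q(u)$ of a given vote that is cast by an agent who retains the fraction $q$ and receives a total amount $u$ of that vote. She forwards all the rest to her proxies, in the proportions she declared. We require only that the amounts cast and forwarded be nondecreasing in $u$, that $\ph_q(1)=q$, and that $\ph_0=0$. This is an infinite-dimensional class. It contains $V$, and all its members satisfy (P1)--(P3) exactly.

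We call a rule \emph{stable} if the delegation game of \cite{B} has a Nash equilibrium whenever nobody prefers losing her vote to casting it. Strategic agents may delegate to anyone, and the remaining agents, if any, keep arbitrary fixed delegations. Our main result, Theorem \ref{thm:main}, states that for a local rule the following are equivalent:
\begin{itemize}
\item the rule is stable;
\item delegating to a proxy has the same effect on one's own vote as copying her, whatever fraction she retains;
\item the rule is the \emph{overflow rule} $\ph_q(u)=\min\{q,u\}$.
\end{itemize}
In \cite{B}, equilibria are obtained by relaxing the principle that delegating is the same as copying. Among local rules, they are obtained precisely by extending that principle to proxies who vote.

That the overflow rule is stable has a short proof. The substance of the theorem is that every other local rule fails, however close it is to the overflow rule and however irregular it is. The counterexample always has at most fourteen agents, of whom at most three are strategic.

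We also determine the limits of the guarantee. No local rule ensures equilibria if agents may prefer to lose their votes, or if delegation is restricted to an arbitrary social network. For the one stable rule, finding an equilibrium is PPAD-hard.

\subsection*{Related work}

Delegation games with a single proxy were studied in \cite{BGL,EGP}, and with random participation in \cite{Brill}. Mixed strategies \cite{NSV,ZG} restore equilibria, but the resulting measure violates (P2) \cite{B}. A related axiom, copy-robustness, is studied for ranked delegations in \cite{US}. The equilibrium results in these works concern particular ways of counting votes. We know of no earlier characterization of the counting rules for LD that guarantee equilibria.

Such characterizations are known in other areas, notably for cost sharing rules \cite{CRV,GMW} and for cost functions in weighted congestion games \cite{HK}. Our question follows theirs.

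The equilibria that we construct for the overflow rule are those of the \emph{preference games} of Kintali, Poplawski, Rajaraman, Sundaram and Teng \cite{KPRST}. In those games a player is forbidden to put more weight on another player than the latter puts on herself. Under the overflow rule all delegations are allowed, and this constraint holds for the outcome. The existence and hardness of equilibria of preference games are due to \cite{KPRST}.

The overflow dynamics is the divisible sandpile of Levine and Peres \cite{LP} with a capacity for each agent. Our treatment of flows as least solutions follows the theory of abelian networks \cite{BL} and of flow allocation games \cite{BHS}. The contrast between taking a fixed proportion and a fixed amount of each ballot also separates the methods of Meek and Warren for the single transferable vote \cite{W}. Caps on the total weight of a proxy, as in \cite{GMS}, are a different device: here the cap applies to each vote separately and is chosen by the proxy. Our cyclic examples use the preference pattern of \cite{EGP} and of the three-player stopping games in \cite{SV}.

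\subsection*{Organization of the paper}

Section \ref{sec:preli} introduces local rules and outlines the argument. Section \ref{sec:formal} constructs the associated measures and studies their axioms. Section \ref{sec:nash} analyzes the delegation game and ends with the main theorem.

\section{Preliminaries and main ideas}\label{sec:preli}

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $X$ the set of probability vectors on $N$. Agent $i$ submits a \emph{delegation weighting} $x_i\in X$, and $P=(x_1|\cdots|x_n)$ is the profile. We write $\delta_j$ for the $j$-th unit vector and $x_i(K):=\sum_{j\in K}x_{ij}$.

The \emph{retention} of $i$ is $q_i:=x_{ii}$. She is a \emph{candidate} if $q_i=1$ and a \emph{pure delegator} if $q_i=0$. Her \emph{proxies} are the agents $j\ne i$ with $x_{ij}>0$. We set
$$y_{ij}:=\frac{x_{ij}}{1-q_i}\quad\text{if } j\neq i \text{ and } q_i<1,\qquad y_{ij}:=0\quad\text{otherwise.}$$
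A \emph{delegation path} moves from agents to their proxies and may have length zero. The \emph{random walk} of $P$ moves from $i$ to $j$ with probability $x_{ij}$.

A measure assigns to the vote of $i$ an \emph{outcome} $F(P,i)$, which is a probability vector on $N\cup\{0\}$. Here $F_j(P,i)$ is the share cast by agent $j$ and $F_0(P,i)$ is the share lost. (The state $0$ is called $n+1$ in \cite{B}.) For inherent weights $f_i$, the vector of voting weights is $\sum_i f_iF(P,i)$. In this notation the properties of \cite{B} follow from the next three statements.

\begin{itemize}
\item[(P1)] \emph{Generalization.} If all retentions are $0$ or $1$, then for each candidate $j$ the share $F_j(P,i)$ is the probability that the random walk from $i$ ends at $j$. The rest is lost.
\item[(P2)] \emph{Delegation.} Suppose that $k$ and all her proxies are pure delegators, and that the walk from $k$ is not certain to be back at $k$ after two steps. Replace $x_k$ by the law of its position after two steps, conditioned on that position not being $k$. Then no outcome changes.
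\item[(P3)] \emph{Self-selection.} $F_i(P,i)\ge q_i$, and pure delegators cast nothing.
\end{itemize}

\subsection{Motivation}

Property (P2) is silent about proxies who retain something. For the delegator's own vote, it has an evident extension to that case.

\begin{definition}[Copying property]\label{def:copy}
Let $x_k=\delta_j$, with $j\ne k$ and $x_{jk}<1$. Let $P^*$ be obtained by giving $k$ the weighting $x^*_{kk}=0$ and $x^*_{kl}=x_{jl}/(1-x_{jk})$ for $l\neq k$. A measure has the \emph{copying property} if $F(P^*,k)=F(P,k)$ in all such situations.
\end{definition}

The measure $V$ does not have this property. Let $j$ retain $1/2$ and give $1/2$ to a candidate. If $k$ delegates to $j$, then $j$ casts half of her vote. If $k$ copies $j$, then $j$ receives half of her vote and casts only a quarter of it.

\subsection{Local rules}

\begin{definition}[Local rule]\label{def:local}
A \emph{local rule} is a family of functions $\ph_q:[0,\infty)\to[0,1]$, $q\in[0,1]$, such that, with $h_q(u):=u-\ph_q(u)$:
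\begin{itemize}
\item[(L1)] $\ph_q$ and $h_q$ are nonnegative and nondecreasing;
\item[(L2)] $\ph_q(1)=q$;
\item[(L3)] $\ph_0(u)=0$ for all $u$.
\end{itemize}
\end{definition}

An agent with retention $q$ who receives a total amount $u$ of some vote casts $\ph_q(u)$ and forwards $h_q(u)$. The total counts repeated visits, so it can exceed $1$. By (L1), each $\ph_q$ is $1$-Lipschitz with $\ph_q(0)=0$. By (L2), $\ph_1(u)=\min\{1,u\}$. Nothing is assumed about the dependence on $q$. The two main examples are
$$\ph_q(u)=\min\{qu,1\}\quad\text{(the \emph{proportional rule})},\qquad \ph_q(u)=\min\{q,u\}\quad\text{(the \emph{overflow rule})}.$$

The proof that only the overflow rule is stable has three parts.

First, under any other rule there is a proxy whose full share cannot be obtained without sending some weight on to \emph{her} proxies. If this side effect ever makes a set of best responses disconnected, we couple two copies of the situation into a game of matching pennies that has no equilibrium. Stability therefore imposes concavity conditions on the rule (Section \ref{sec:concave}).

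Second, these conditions compare different retentions. They show that if one $\ph_q$ differs from $\min\{q,\cdot\}$, then no $\ph_q$ with $q>0$ can level off below $1$, with a bound that is uniform in $q$ (Section \ref{sec:growth}).

Third, when no $\ph_q$ levels off, a vote that circulates long enough is absorbed by arbitrarily small retentions. In a cycle of three agents, one of them then always gains by retaining nothing, and this rules out equilibria (Section \ref{sec:three}).

\section{Formal framework}\label{sec:formal}

Fix a local rule. Put $\ph_q(\infty):=\lim_{u\to\infty}\ph_q(u)$, $h_q(\infty):=\infty$ and $0\cdot\infty:=0$. The \emph{flow of agent $i$} is the least solution $u\in[0,\infty]^N$ of
\begin{equation}\label{eq:flow}
u_l=\delta_{il}+\sum_{j\in N}y_{jl}\,h_{q_j}(u_j),\qquad l\in N.
\end{equation}
We call $u_j$ the \emph{inflow} of $j$, and define
$$F_j(P,i):=\ph_{q_j}(u_j)\quad (j\in N),\qquad F_0(P,i):=1-\sum_{j\in N}F_j(P,i).$$

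\subsection{Well-definedness}

\begin{lemma}\label{lem:flow}
The least solution $u$ of \eqref{eq:flow} exists, and:
\begin{itemize}
\item[$(i)$] $F(P,i)$ is a probability vector;
\item[$(ii)$] $u_j<\infty$ whenever there is a delegation path from $j$ to a candidate;
\item[$(iii)$] if $\hat u$ is any finite solution of \eqref{eq:flow}, then $F_j(P,i)=\ph_{q_j}(\hat u_j)$ for all $j\in N$, and $F_0(P,i)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Iterate the right-hand side of \eqref{eq:flow}, starting from $u^0=0$. By monotonicity and continuity, the iterates $u^m$ increase to the least solution. Let $C$ be the set of candidates. Summing over $l$ gives $\sum_l u^{m+1}_l=1+\sum_{j\notin C}h_{q_j}(u^m_j)$. Since $u^m\le u^{m+1}$, we obtain
\begin{equation}\label{eq:mass}
\sum_{j\in C}u^m_j+\sum_{j\notin C}\ph_{q_j}(u^m_j)\le 1 .
\end{equation}
In the limit this proves $(i)$ and shows that candidates have inflow at most $1$. An infinite inflow is passed on to all proxies, which gives $(ii)$.

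For a finite solution, the same summation gives \eqref{eq:mass} with equality, so the amounts cast add up to $1$. This applies both to $\hat u$ and to $u\le\hat u$. Since $\ph_{q_j}(u_j)\le\ph_{q_j}(\hat u_j)$ for each $j$, all these inequalities are equalities.
\end{proof}

The measure $V$ is given by the same iteration with $qu$ in place of $\ph_q(u)$; see \cite[Section 3.6]{B}. Inequality \eqref{eq:mass} holds for that iteration too, so $q_ju_j\le 1$ throughout. Hence $V$ is the measure of the proportional rule.

The next lemma lets an agent hand her own share to a candidate without disturbing anything else.

\begin{lemma}\label{lem:subst}
Suppose that the flow of $i$ is finite and that $t\ne i$ is a candidate. Then $i$ has a weighting, supported on her present proxies and $t$, whose outcome is obtained from $F(P,i)$ by moving the share $F_i(P,i)$ from $i$ to $t$.
\end{lemma}

\begin{proof}
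Let $u$ be the flow of $i$. Give each $l$ the weight $\big(y_{il}h_{q_i}(u_i)+\delta_{tl}\,\ph_{q_i}(u_i)\big)/u_i$. These weights add up to $1$ and make $i$ a pure delegator. The vector $u+\ph_{q_i}(u_i)\delta_t$ is a finite solution of the new system, so Lemma \ref{lem:flow}$(iii)$ applies.
\end{proof}

\subsection{Generalization, delegation and self-selection}

We shall use the standard elimination principle for monotone systems. The least solution can be found by taking the least solution for one group of unknowns as a function of the others, and substituting it in the remaining equations.

\begin{theorem}\label{thm:axioms}
Every local rule satisfies (P1), (P2) and (P3).
\end{theorem}

\begin{proof}
Property (P3) follows from $u_i\ge1$, (L2) and (L3).

Let $R:=\{j:q_j>0\}$. For $l\in R$, let $\pi_m(l)$ be the probability that the walk from $m$ first meets $R$ at $l$, so that $\pi_m=\delta_m$ for $m\in R$. The equations of the pure delegators are linear in their own unknowns, and their least solution is a sum over paths. Eliminating them leaves
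$$u_l=\pi_i(l)+\sum_{j\in R}h_{q_j}(u_j)\sum_{m}y_{jm}\pi_m(l),\qquad l\in R.$$
If $R$ consists of candidates, this reads $u_l=\pi_i(l)$, which is (P1). The replacement in (P2) only makes the walk skip some visits to pure delegators. It changes neither $R$, nor the weightings of the agents in $R$, nor the vectors $\pi_m$. So it changes no outcome.
\end{proof}

\subsection{The copying property}

\begin{theorem}\label{thm:copy}
A local rule has the copying property if and only if it is the overflow rule.
\end{theorem}

\begin{proof}
Consider the overflow rule and the flow of $k$ in the situation of Definition \ref{def:copy}. In both profiles $u_j\ge q_j$, so $j$ casts exactly $q_j$, while $k$ casts nothing. Let $L:=N\setminus\{j,k\}$. If $x_j(L)=0$, nothing reaches $L$ and the two outcomes agree. Otherwise, eliminate $u_j$ and $u_k$. Let $T$ be $1$ plus the amount sent from $L$ to $\{j,k\}$. In both profiles the pair sends $T-q_j$ to $L$, in the proportions $x_{jl}/x_j(L)$. The equations for $L$ thus coincide, and so do the outcomes.

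Conversely, assume the copying property. Fix $q\in(0,1)$ and $u\ge1$ with $\ph_q(u)<1$, and put $\gamma:=(1-\ph_q(u))/h_q(u)\in(0,1]$. Let $j$ retain $q$ and give the rest to an agent $r$. Let $r$ give $1-\gamma$ to $j$ and $\gamma$ to a candidate.

The function $\ph_q+\gamma h_q$ is strictly increasing. If $k$ delegates to $j$, then the inflow of $j$ solves $\ph_q+\gamma h_q=1$, so it equals $u$. If $k$ copies $j$, then the inflow $u^*$ of $j$ solves $\ph_q+\gamma h_q=1-\gamma(1-q)$. The amounts cast by $j$ are equal, so $u^*=u-(1-q)$. Therefore
$$\ph_q(u)=\ph_q(u-1+q)\qquad\text{whenever } u\ge 1 \text{ and } \ph_q(u)<1 .$$
Taking $u=1$ gives $\ph_q(q)=q$, and then (L1) gives $\ph_q=\min\{q,\cdot\}$ on $[0,1]$. By iteration, $\ph_q(u)\in\{q,1\}$ for all $u\geq 1$. Continuity excludes the value $1$. For $q\in\{0,1\}$ all local rules coincide.
\end{proof}

\section{Equilibrium Analysis}\label{sec:nash}

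\subsection{The Delegation Game}

A \emph{delegation game} has a set $S\subseteq N$ of \emph{strategic} agents. The other agents are \emph{committed}: their weightings are fixed, as with users who do not revise their delegations. Each $i\in S$ has preferences $w_i\in\R^{N\cup\{0\}}$, chooses any $x_i\in X$, and receives the utility
$$U_i(P):=w_i\cdot F(P,i).$$
An \emph{equilibrium} is a profile in which no strategic agent gains by changing her weighting. It is \emph{ordinal} if it remains an equilibrium when each $w_i$ is composed with an arbitrary nondecreasing function.

\begin{definition}[Stability]\label{def:stable}
A game is \emph{admissible} if $w_{ii}\ge w_{i0}$ for all $i\in S$. A local rule is \emph{stable} if every admissible game has an equilibrium.
\end{definition}

For $S=N$ this is the game of \cite{B}. The existence theorem for $V^\eps$ also covers committed agents, since it allows arbitrary nonempty convex compact strategy sets \cite[Section 4.3]{B}. So Definition \ref{def:stable} asks for no more than the penalty provides.

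\subsection{Equilibrium under the overflow rule}

Given the retentions $q_j$ of the other agents, define the \emph{greedy weighting} of $i$ as follows. Go through the set $D_i:=\{j\in N:w_{ij}>w_{ii}\}$ in decreasing order of $w_{ij}$. Give each $j$ the weight $q_j$, or all the remaining weight if that is less. Retain what is left. These are the best responses in the preference games of \cite{KPRST}.

\begin{theorem}\label{thm:exist}
Under the overflow rule, every admissible game has an ordinal equilibrium in which no strategic agent loses any part of her vote.
\end{theorem}

\begin{proof}
By Brouwer's theorem there are retentions $(q_i)_{i\in S}$ with
\begin{equation}\label{eq:fixed}
q_i=\max\Big\{0,\,1-\sum_{j\in D_i}q_j\Big\},\qquad i\in S.
\end{equation}
Let each $i\in S$ use her greedy weighting $x_i$, whose retention is $q_i$. As $x_{ij}\le q_j$, no proxy forwards any of her vote. Hence $F(P,i)=x_i$, with nothing lost.

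Consider an upper set $H=\{j\in N\cup\{0\}:w_{ij}\ge\theta\}$. If $\theta\le w_{ii}$, then $x_i$ puts mass $1$ on $H$. If $\theta>w_{ii}$, then $H\subseteq D_i$ by admissibility. Whatever $i$ does, each $j\in H$ casts at most $q_j$ of her vote, so $H$ receives at most $\min\{1,\sum_{j\in H}q_j\}$. The greedy weighting attains this bound. It therefore maximizes the mass of all upper sets at once, and the profile is an ordinal equilibrium.
\end{proof}

\subsection{Stability forces concavity}\label{sec:concave}

Let $q\in(0,1)$ and $\gamma\in(0,1]$. Consider an agent with retention $q$ who gets back, through a pure delegator, the fraction $1-\gamma$ of what she forwards. We call this pair of agents a \emph{loop}. If an amount $\xi\geq 0$ enters the loop, her inflow is the unique solution $u$ of
$$\ph_q(u)+\gamma h_q(u)=\xi .$$
Put $A_{q,\gamma}(\xi):=\ph_q(u)$ and $Z_{q,\gamma}(\xi):=h_q(u)$. Both functions are nondecreasing and Lipschitz. The loop casts $A_{q,\gamma}(\xi)$ and emits $\gamma Z_{q,\gamma}(\xi)$.

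Now let one loop feed another. For $q,\tilde q\in(0,1)$, $\gamma,\tilde\gamma\in(0,1]$ and $s\in[0,1]$, define
\begin{equation}\label{eq:abz}
a(s):=A_{q,\gamma}(s),\qquad z(s):=Z_{q,\gamma}(s),\qquad b(s):=A_{\tilde q,\tilde\gamma}\big(\gamma z(s)\big).
\end{equation}
Note that $a(s)+\gamma z(s)=s$.

\begin{lemma}\label{lem:interval}
Suppose that the rule is stable. For all $q,\tilde q,\gamma,\tilde\gamma$ as above, all $B\ge0$ and all $p>0$, the set $M(p)$ of maximizers on $[0,1]$ of
$$G_p(s):=a(s)-Bb(s)-pz(s)$$
is an interval.
\end{lemma}

\begin{proof}
Suppose that $s^-<s^\circ<s^+$, with $s^\pm\in M(p)$ and $s^\circ\notin M(p)$.

\smallskip
\emph{Step 1: the maximizers jump over $s^\circ$.} We claim that
\begin{equation}\label{eq:jump}
M(\hat p)\subseteq[0,s^\circ)\ \text{ if } \hat p>p,\qquad M(\hat p)\subseteq(s^\circ,1]\ \text{ if } \hat p<p .
\end{equation}
On an interval where $z$ is constant, $b$ is constant and $a$ is strictly increasing, so $G_p$ is strictly increasing.

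Let $\hat p>p$ and $s\ge s^\circ$. Then $z(s)>z(s^-)$, as otherwise $G_p(s)>G_p(s^-)$. Hence
$$G_{\hat p}(s^-)-G_{\hat p}(s)\ge(\hat p-p)\big(z(s)-z(s^-)\big)>0.$$
Let $\hat p<p$ and $s\le s^\circ$. Then $z(s)\le z(s^+)$ and $G_p(s)\le G_p(s^+)$, and at least one of these inequalities is strict. Hence $G_{\hat p}(s^+)>G_{\hat p}(s)$. This proves \eqref{eq:jump}.

Put $\eta:=p/4$ and define, for $\sigma\in[0,1]$,
$$p_1(\sigma):=p+\eta(\sigma-s^\circ),\qquad p_2(\sigma):=p-\eta(\sigma-s^\circ).$$
There is no pair $(s_1,s_2)$ with
\begin{equation}\label{eq:pennies}
s_1\in M\big(p_1(s_2)\big),\qquad s_2\in M\big(p_2(s_1)\big).
\end{equation}
Indeed, $s^\circ$ lies in no $M(\hat p)$, so $s_2\neq s^\circ$. By \eqref{eq:jump}, $s_2>s^\circ$ implies $s_1<s^\circ$, which implies $s_2<s^\circ$. Likewise, $s_2<s^\circ$ implies $s_1>s^\circ$, which implies $s_2>s^\circ$. We shall obtain a solution of \eqref{eq:pennies} as a limit of equilibria.

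\smallskip
\emph{Step 2: the game.} Let $\tau>0$ be small. There are two strategic agents, $1$ and $2$, and $i'$ denotes the opponent of $i$. For $i=1,2$ there is a block $K_i=\{j_i,\bar j_i,l_i,\bar l_i,d_i,t_i\}$ of committed agents:
\begin{itemize}
\item $j_i$ retains $q$ and divides the rest in the proportions $1-\gamma$ to $\bar j_i$, $\gamma(1-\tau)$ to $l_i$, and $\gamma\tau$ to $i'$;
\item $l_i$ retains $\tilde q$ and divides the rest in the proportions $1-\tilde\gamma$ to $\bar l_i$ and $\tilde\gamma$ to $d_i$;
\item $\bar j_i$ delegates everything to $j_i$, and $\bar l_i$ delegates everything to $l_i$;
\item $d_i$ and $t_i$ are candidates.
\end{itemize}
Let $c_i(\sigma):=p_i(\sigma)/\gamma-\eta$. This function is affine and at least $p/2$ on $[0,1]$. The preferences of agent $i$ are
$$
\begin{array}{c|c|c|c|c|c|c}
j_i & l_i & d_i & t_i & t_{i'} & j_{i'},\ l_{i'},\ d_{i'} & \text{all other agents, and } 0\\ \hline
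1 & -B-\eta & -\eta & 0 & -c_i(0)/\tau & -c_i(1)/\tau & -1
\end{array}
$$
The small stream from $j_i$ to $i'$ makes the cost of using $j_i$ depend on the opponent's weighting. The game is admissible, so it has an equilibrium $P$. Below, the constants in $O(\tau)$ depend only on the parameters of the lemma.

\smallskip
\emph{Step 3: each strategic agent delegates almost entirely to her own block.} By delegating to $t_i$, agent $i$ secures utility $0$, so $U_i(P)\ge0$. Every committed agent has a path to a candidate. If a strategic agent had none, both strategic agents would give weight only to $\{1,2\}$, and their utilities would be $-1$. So all flows are finite by Lemma \ref{lem:flow}. Lemma \ref{lem:subst} with $t=t_i$ now gives $q_1=q_2=0$.

Weight leaves a block $K_i$ only from $j_i$, in the amount $\gamma\tau h_q(u_{j_i})$. This is at most $\tau$ times the amount entering the loop $\{j_i,\bar j_i\}$. Thus at least the fraction $1-\tau$ of what enters a block is cast in it.

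Let $\pi_i$ be the probability that the first committed agent met by the walk from $i$ lies in $K_{i'}$. The flow of $i$ brings at least $\pi_i$ into $K_{i'}$. Therefore
$$0\le U_i(P)\le 1-(1-\tau)\pi_i\,\frac{p}{2\tau},$$
and $\pi_i=O(\tau)$ for $i=1,2$. Since $\pi_i=x_i(K_{i'})+x_{ii'}(1-\pi_{i'})$, we conclude that $x_i(K_i)=1-O(\tau)$. Write
$$s_i:=x_i(\{j_i,\bar j_i\}),\qquad r_i:=x_i(\{l_i,\bar l_i,d_i\}),\qquad \sigma_i:=s_i+r_i .$$
Then $i$ gives $t_i$ the weight $1-\sigma_i-O(\tau)$.

\smallskip
\emph{Step 4: the utilities.} Let $u$ be the flow of $i$ in $P$. At most $1/(1-\tau)$ enters each block, so $O(\tau)$ leaves it. The equations for the two strategic agents read
$$u_i=1+O(\tau)u_{i'}+O(\tau),\qquad u_{i'}=O(\tau)u_i+O(\tau).$$
Hence $u_i=1+O(\tau)$ and $u_{i'}=O(\tau)$, and the amount entering the loop of $j_i$ is $s_i+O(\tau)$. It follows that:
\begin{itemize}
\item $j_i$ casts $a(s_i)+O(\tau)$ and forwards $\zeta:=h_q(u_{j_i})=z(s_i)+O(\tau)$;
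\item $l_i$ and $d_i$ together cast $\gamma z(s_i)+r_i+O(\tau)$, of which $l_i$ casts at least $b(s_i)-O(\tau)$;
\item $u_{i'}\ge\gamma\tau\zeta$, so $t_{i'}$ casts at least $\gamma\tau\zeta(1-\sigma_{i'}-O(\tau))$, and $j_{i'},l_{i'},d_{i'}$ together cast at least $\gamma\tau\zeta(1-\tau)\sigma_{i'}$.
\end{itemize}
As $c_i$ is affine, the last item costs agent $i$ at least $\gamma z(s_i)c_i(\sigma_{i'})-O(\tau)$. Using $\gamma c_i+\gamma\eta=p_i$, we obtain
\begin{equation}\label{eq:upper}
U_i(P)\le G_{p_i(\sigma_{i'})}(s_i)-\eta r_i+O(\tau).
\end{equation}

Now let $i$ deviate to $s\delta_{j_i}+(1-s)\delta_{t_i}$. Her flow is finite, and the same computation applies with $(s,0)$ in place of $(s_i,r_i)$. This time the loop of $l_i$ receives $\gamma z(s)+O(\tau)$, we have $u_{i'}=\gamma\tau\zeta$ exactly, and $K_{i'}$ is entered only from $i'$. So each estimated contribution to the utility is exact up to $O(\tau)$, and the deviation yields $G_{p_i(\sigma_{i'})}(s)+O(\tau)$. Comparing with \eqref{eq:upper},
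$$G_{p_i(\sigma_{i'})}(s)\le G_{p_i(\sigma_{i'})}(s_i)-\eta r_i+O(\tau)\qquad\text{for all } s\in[0,1],\ i=1,2.$$

Let $\tau\to0$ along a sequence on which $s_1,r_1,s_2,r_2$ converge, and keep the same names for the limits. Taking $s=s_i$ gives $r_i=0$, so $\sigma_i=s_i$. The limits then satisfy \eqref{eq:pennies}, a contradiction.
\end{proof}

\begin{lemma}\label{lem:concave}
Suppose that the rule is stable. Then:
\begin{itemize}
\item[$(i)$] each $\ph_q$ is concave; in particular, $\ph_q(u)>0$ for $q,u>0$;
\item[$(ii)$] for every choice of parameters in \eqref{eq:abz}, the ratio $b(s)/a(s)$ is nondecreasing on $(0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following fact. Let $g:[0,T]\to\R$ be nondecreasing and $1$-Lipschitz. If for each $\mu\in(0,1)$ the maximizers of $g(v)-\mu v$ form an interval, then $g$ is concave.

Indeed, otherwise the least concave majorant of $g$ is affine on some interval, agrees with $g$ at its endpoints, and exceeds $g$ inside. Its slope $\mu$ there lies in $[0,1]$. It is neither $0$ nor $1$, since $g$ would then be affine on that interval. The endpoints maximize $g(v)-\mu v$ and the interior points do not, a contradiction.

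$(i)$ We may assume $q\in(0,1)$. Take $T\ge1$ with $\ph_q(T)<1$, and let $\gamma:=(1-\ph_q(T))/h_q(T)$. Then $s\mapsto u=a(s)+z(s)$ is an increasing homeomorphism from $[0,1]$ onto $[0,T]$. With $B=0$ and $p=\mu/(1-\mu)$ we have $\ph_q(u)-\mu u=(1-\mu)G_p(s)$. By Lemma \ref{lem:interval} and the fact above, $\ph_q$ is concave on $[0,T]$. So it is concave on the interval where it is less than $1$. It is continuous, nondecreasing, and constant afterwards, hence concave on $[0,\infty)$.

$(ii)$ Fix $\kappa>0$ and put $v:=a+b+\kappa z$. This is a continuous and strictly increasing function of $s$. We can write $a=g(v)$, with $g$ nondecreasing, $1$-Lipschitz and $g(0)=0$. With $B=\mu/(1-\mu)$ and $p=\kappa B$ we have $g(v)-\mu v=(1-\mu)G_p(s)$. So $g$ is concave, and $v/g(v)=1+(b+\kappa z)/a$ is nondecreasing. Now let $\kappa\to0$.
\end{proof}

\subsection{A uniform growth bound}\label{sec:growth}

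From here on, a prime on a function denotes its right derivative.

\begin{lemma}\label{lem:growth}
Suppose that the rule is stable and is not the overflow rule. Then there is $c>0$ such that
\begin{equation}\label{eq:growth}
\ph_q'(u)\ \ge\ c\,\ph_q(u)\,\min\Big\{1,\ \frac{1-\ph_q(u)}{h_q(u)}\Big\}
\end{equation}
for all $q\in(0,1)$ and all $u>0$ with $\ph_q(u)<1$. The minimum is read as $1$ if $h_q(u)=0$.
\end{lemma}

\begin{proof}
Call $(q,u)$, with $q\in(0,1)$, a \emph{feeder} if $a:=\ph_q(u)<1$ and $z:=h_q(u)>0$. By concavity, $a>0$ and $\theta:=\ph_q'(u)\le a/u<1$. The \emph{elasticity} of the feeder is
$$e:=\frac{\theta z}{(1-\theta)a}.$$

Take a feeder, and take any $\tilde q\in(0,1)$, $\tilde u>0$ and $\tilde\gamma\in(0,1]$. Define $\tilde a,\tilde z,\tilde\theta$ from $(\tilde q,\tilde u)$ in the same way, and put $\xi:=\tilde a+\tilde\gamma\tilde z$. We claim that
\begin{equation}\label{eq:transfer}
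\xi<\min\{z,1-a\}\quad\Longrightarrow\quad \tilde\theta\ \ge\ \frac{e\,\tilde\gamma\,\tilde a}{\xi}.
\end{equation}
To see this, use \eqref{eq:abz} with $\gamma:=\xi/z$ at the point $s:=a+\xi<1$. There $a(s)=a$, $z(s)=z$ and $b(s)=\tilde a$. Now increase the inflow $u$ of the first loop. The amount it casts grows at rate $\theta$, and the amount it emits grows at rate $\gamma(1-\theta)$. For the second loop,
$$A_{\tilde q,\tilde\gamma}'(\xi)=\frac{\tilde\theta}{\tilde\theta+\tilde\gamma(1-\tilde\theta)}\le\frac{\tilde\theta}{\tilde\gamma}.$$
By Lemma \ref{lem:concave}$(ii)$, the logarithmic derivative of $b$ is at least that of $a$. Thus
$$\frac{\theta}{a}\le\frac{1}{\tilde a}\cdot\frac{\tilde\theta}{\tilde\gamma}\cdot\gamma(1-\theta),$$
which is \eqref{eq:transfer}. We now use it twice, starting from a single feeder.

\smallskip
\emph{Some feeder has positive elasticity.} Choose $q$ with $\ph_q\ne\min\{q,\cdot\}$; necessarily $q\in(0,1)$. Let $u_0\le q$ be the largest $u$ with $\ph_q(u)=u$. All $u$ slightly larger than $u_0$ give feeders. If $\ph_q'$ vanished at all of them, then $\ph_q$ would be constant on $[u_0,\infty)$ by concavity. This would force $u_0=\ph_q(1)=q$ and $\ph_q=\min\{q,\cdot\}$. So some feeder has elasticity $e_0>0$. Let $m\in(0,1)$ be its value of $\min\{z,1-a\}$.

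\smallskip
\emph{Small retentions give uniformly elastic feeders.} Let $0<\tilde q<m/2$, $\tilde u=1$ and $\tilde\gamma=\tilde q/(1-\tilde q)$. Then $\tilde a=\tilde q$, $\tilde z=1-\tilde q$ and $\xi=2\tilde q<m$. By \eqref{eq:transfer}, $\tilde\theta\ge e_0\tilde\gamma/2$. Hence $(\tilde q,1)$ is a feeder of elasticity at least $\tilde\theta/\tilde\gamma\ge e_0/2$.

\smallskip
\emph{The general case.} Let $\tilde q\in(0,1)$ and $\tilde u>0$ be arbitrary, with $\tilde a<1$. Put $\tilde\gamma:=\min\{1,(1-\tilde a)/(2\tilde z)\}$, so that $\xi<1$. Use the feeder $(q,1)$ with $0<q<\min\{m/2,1-\xi\}$. It has $z=1-a=1-q>\xi$. By \eqref{eq:transfer}, $\tilde\theta\ge(e_0/2)\tilde\gamma\tilde a$. This gives \eqref{eq:growth} with $c=e_0/4$.
\end{proof}

\subsection{A cycle of three agents}\label{sec:three}

\begin{lemma}\label{lem:three}
Suppose that each $\ph_q$ is concave and that \eqref{eq:growth} holds. Let $0<\beta<\min\{1/2,c/4\}$. Then the admissible game with $N=S=\{1,2,3\}$ and
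$$w_{i,i+1}=1,\qquad w_{ii}=0,\qquad w_{i,i-1}=w_{i0}=-\beta$$
has no equilibrium. Here $i+1$ and $i-1$ are the cyclic successor and predecessor of $i$ in $N$.
\end{lemma}

\begin{proof}
First, $\ph_q(\infty)=1$ for all $q>0$. Otherwise \eqref{eq:growth} would bound $\ph_q'(u)$ below by a positive multiple of $1/u$ for $u\geq1$, and $\ph_q$ would be unbounded.

Suppose that $P$ is an equilibrium. Each agent can vote herself, so $U_i(P)\ge0$. By (P3), $U_i(P)\le1-q_i$.

\smallskip
\emph{Step 1: all retentions lie in $(0,1)$.} Suppose that $q_j=0$, and put $i=j-1$ and $l=j+1$. Since $j$ casts nothing and $U_i(P)\ge0$, agent $i$ casts her entire vote herself. If $l$ has positive inflow in the flow of $i$, then $q_l=0$, because $\ph_q(u)>0$ for $q,u>0$. If $l$ has zero inflow, then by delegating everything to $i$ she obtains the outcome $F(P,i)=\delta_i$. This gives her utility $1$, so again $q_l=0$.

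Thus $q_j=0$ implies $q_{j+1}=0$. All three retentions then vanish and all utilities are $-\beta$, which is impossible. Finally, if $q_j=1$, then $j-1$ can obtain utility $1$, so $q_{j-1}=0$, which we have just excluded.

\smallskip
\emph{Step 2: a deviation.} Let $m_k$ be the least $u$ with $\ph_{q_k}(u)=1/2$. Choose $j$ with $m_j$ minimal, and put $i=j-1$, $l=j+1$ and $\rho:=y_{jl}$. Define
$$\alpha(v):=\ph_{q_j}(v),\qquad \tilde\alpha(v):=\ph_{q_l}\big(\rho\, h_{q_j}(v)\big),\qquad g:=\alpha-\beta\tilde\alpha .$$

Let $i$ deviate to $\delta_j$, and let $v^*$ be the resulting inflow of $j$. If $v^*=\infty$, she obtains utility $1>1-q_i$, which is impossible. So $v^*$ is finite, and hence so is the whole flow. Agents $j$ and $l$ cast $\alpha(v^*)$ and $\tilde\alpha(v^*)$, and these add up to $1$.

If $\alpha(v^*)<1/2$, then $v^*<m_j\le m_l$ and $\tilde\alpha(v^*)\le\ph_{q_l}(v^*)<1/2$, a contradiction. So the deviation yields
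$$g(v^*)\ge(1-\beta)/2\ge1/4.$$

\smallskip
\emph{Step 3: the deviation is profitable.} Let $v_0$ be the inflow of $j$ in the flow of $i$ under $P$. In this flow $j$ casts $\alpha(v_0)$ and $l$ casts at least $\tilde\alpha(v_0)$. Therefore
\begin{equation}\label{eq:v0}
g(v^*)\le U_i(P)\le g(v_0),\qquad \alpha(v_0)+\tilde\alpha(v_0)\le1-q_i<1 .
\end{equation}
In particular $v_0<v^*$ and $\alpha(v_0)\ge1/4$. Let $v_1\in(v_0,v^*]$ be the first point where $\alpha+\tilde\alpha=1$. Both functions are nondecreasing, so both are constant on $[v_1,v^*]$, and $g(v_1)=g(v^*)$.

Let $v\in[v_0,v_1)$ and $z:=h_{q_j}(v)$. We have $\tilde\alpha'(v)\le\rho\,\ph_{q_l}'(\rho z)\le1$. If $z>0$, concavity also gives
$$\rho\,\ph_{q_l}'(\rho z)\le\frac{\tilde\alpha(v)}{z}\le\frac{1-\alpha(v)}{z}.$$
Combining this with \eqref{eq:growth} and $1/4\le\alpha(v)<1$, we get
$$g'(v)\ge\Big(\frac c4-\beta\Big)\min\Big\{1,\frac{1-\alpha(v)}{z}\Big\}>0 .$$
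As $g$ is Lipschitz, $g(v^*)=g(v_1)>g(v_0)$. This contradicts \eqref{eq:v0}.
\end{proof}

\begin{remark}
The proportional rule satisfies \eqref{eq:growth} with $c=1$. So $V$ lacks equilibria already for three strategic agents who all prefer voting to losing their votes. The example in \cite[Lemma 4.1]{B} uses an agent with the opposite preference.
\end{remark}

\subsection{Relation with similar problems in the literature}\label{sec:limits}

The existence problem of \cite{EGP} is posed on a social network, where agents may delegate only to their neighbors. The game of \cite{B} allows preferences that are not admissible. We treat these two settings and then the complexity of finding an equilibrium.

\begin{lemma}\label{lem:network}
There is an admissible game with six agents, in which each strategic agent may give weight only to herself and to two neighbors, that has no equilibrium under any local rule.
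\end{lemma}

\begin{proof}
Take strategic agents $1,2,3$ in cyclic order and committed candidates $t_1,t_2,t_3$. Agent $i$ may give weight to $i$, $i+1$ and $t_i$. She values $t_{i+1}$ at $2$, $t_i$ at $0$, and everything else at $-1$.

In an equilibrium all utilities are nonnegative, so every agent has a path to a candidate and all flows are finite. By Lemma \ref{lem:subst}, $q_1=q_2=q_3=0$. Let $\eta_i$ be the weight that $i$ gives to $t_i$. These weights are not all zero, and by (P1),
$$U_i=\frac{(1-\eta_i)E_i}{1-\prod_k(1-\eta_k)},\qquad E_i:=2\eta_{i+1}-(1-\eta_{i+1})\eta_{i-1}.$$
Hence $E_i>0$ forces $\eta_i=0$, and $E_i<0$ forces $\eta_i=1$. By cyclic symmetry we may assume that $\eta_2>0$ is the largest of the three. Then $E_1>0$, so $\eta_1=0$. Next $E_3=-\eta_2<0$, so $\eta_3=1$. Finally $E_2=2$, so $\eta_2=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:null}
Under the overflow rule there is a game with two agents, not admissible, that has no equilibrium.
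\end{lemma}

\begin{proof}
We use the preferences of \cite[Lemma 4.1]{B}: $w_{11}=w_{22}=0$, $w_{10}=w_{21}=1$ and $w_{12}=w_{20}=-1$. Each vote loses the share $\lambda=\max\{0,1-q_1-q_2\}$, and
$$U_1=\lambda-\min\{q_2,1-q_1\},\qquad U_2=\min\{q_1,1-q_2\}-\lambda .$$
The only best response of agent $2$ is $q_2=1-q_1$, which gives $U_1=-q_2$. Agent $1$ can secure $0$, so an equilibrium must have $q_2=0$ and $q_1=1$. But then agent $1$ obtains $1$ by choosing $q_1=0$.
\end{proof}

In a \emph{preference game}, each player $i$ has a preference order on the players and chooses a probability vector $x_i$ with $x_{ij}\le x_{jj}$ for $j\neq i$. In an equilibrium, each $x_i$ maximizes the mass of every upper set of her order under these constraints. Finding such an equilibrium is PPAD-hard \cite[Theorem 3.3]{KPRST}.

\begin{lemma}\label{lem:ppad}
Under the overflow rule, finding an equilibrium of an admissible game is PPAD-hard, even when all agents are strategic.
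\end{lemma}

\begin{proof}
Given a preference game, break ties arbitrarily. Let $w_i$ have distinct integer entries that represent the order of $i$, with $w_{i0}$ the smallest. Let $P$ be an equilibrium of the delegation game.

Every outcome available to $i$ satisfies $F_j\le q_j$ for all agents $j\ne i$. Among such vectors her greedy weighting is the unique maximizer of utility, and she can attain it. So $F(P,i)$ is her greedy weighting, and its $i$-th entry is $F_i(P,i)=q_i$. The greedy weightings thus form an equilibrium of the preference game. They can be computed from the retentions in polynomial time.
\end{proof}

\subsection{The only stable local rule}

\begin{theorem}\label{thm:main}
For a local rule (Definition \ref{def:local}), the following are equivalent:
\begin{itemize}
\item[(I)] Stability. Every admissible delegation game, with any set of committed agents, has a Nash equilibrium.
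\item[(II)] Ordinal stability. Every such game has an ordinal equilibrium in which no strategic agent loses any part of her vote.
\item[(III)] The copying property of Definition \ref{def:copy} holds.
\item[(IV)] $\ph_q(u)=\min\{q,u\}$ for all $q\in[0,1]$ and $u\ge0$.
\end{itemize}
When these conditions hold, finding an equilibrium is PPAD-hard. No local rule guarantees an equilibrium if admissibility is dropped, or if delegation is restricted to an arbitrary social network.
\end{theorem}

\begin{proof}
Theorem \ref{thm:copy} shows that (III) and (IV) are equivalent. Theorem \ref{thm:exist} shows that (IV) implies (II), which clearly implies (I).

Suppose that (I) holds and (IV) fails. By Lemmas \ref{lem:concave} and \ref{lem:growth}, each $\ph_q$ is concave and \eqref{eq:growth} holds. Lemma \ref{lem:three} then gives an admissible game without an equilibrium, contradicting (I).

Hardness is Lemma \ref{lem:ppad}, and the statement on networks is Lemma \ref{lem:network}. A rule that guaranteed equilibria for all preferences would be stable, hence the overflow rule. Lemma \ref{lem:null} excludes this.
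\end{proof}

\begin{remark}\label{rem:committed}
Committed agents cannot simply be omitted from (I). Consider the local rule that is the overflow rule for rational $q$ and the proportional rule for irrational $q$. When $S=N$, the solutions of \eqref{eq:fixed} form a nonempty finite union of rational polytopes, so one of them is rational. The proof of Theorem \ref{thm:exist} applies to that solution without change. This rule therefore has an equilibrium in every admissible game without committed agents.
\end{remark}

\section{Conclusions}

Generalization, delegation and self-selection do not distinguish among local rules for fractional liquid democracy. The existence of equilibria in all admissible games, committed agents included, leaves exactly one. An agent's retention must act as a cap on the share of each vote that she casts. Any other measure with this guarantee must leave the class of local rules, for instance by discarding weight along the way, as $V^\eps$ does, or by using more information about the profile.

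Two questions remain. We do not know whether committed agents can be omitted from Theorem \ref{thm:main} for rules that are continuous in $q$ (see Remark \ref{rem:committed}). We also do not know on which social networks, besides the complete one, the overflow rule guarantees an equilibrium.

\end{document}
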